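# NON-BOREL OPTIMAL REWARDS IN CONVEX LINEAR-QUADRATIC PROBLEMS WITH RANDOM COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

Nowak [9] proved that a discounted dynamic programming problem with closed sets of actions in $R^n$ has stationary Borel ε-optimal policies. He assumed that the law of motion is setwise continuous in the action, and that the reward is bounded and upper semi-continuous in the action. His model and his optimality criteria require only an upper bound on the reward, and so admit quadratic costs. We show that the existence theorem does not extend that far, even for convex problems.

Our example has a linear law of motion with a random state matrix, setwise continuous in the action. There are two non-negative controls, and the reward is minus the square of a linear form. The optimal reward is not a Borel function, and every Borel policy earns $-\infty$ at some state where $0$ is attainable (Theorem 4.1). With three controls and a closed convex cone of states, the optimal reward can be made finite and still non-Borel (Theorem 4.2).

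We also find the exact boundary among action sets $K+C$, where $K$ is compact and $C$ is a closed convex cone. If $C$ is a subspace or a half-line, every linear-quadratic problem with square-integrable random coefficients has a stationary optimal policy. For every other $C$, some such problem has no Borel ε-optimal policy for any ε (Theorem 5.2). Related work of Blackwell [3], Feinberg and Kasyanov [5], Maitra and Sudderth [8], Schäl [10] and Strauch [12] is discussed after the proofs.

## 1. Notation and definitions

We write $\mathbb N=\{0,1,\dots\}$ and $R_+=[0,\infty)$. The Euclidean norm is $|\cdot|$, and $E$ denotes expectation. A *half-line* is a set $R_+e$ with $e\ne0$.

A *tree* is a set of finite sequences from $\mathbb N$ which is closed under taking initial segments. Identified with their indicator functions, the trees form a compact metrizable space. A *branch* of a tree $T$ is an infinite sequence whose finite initial segments all lie in $T$. We use two known results.

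**(I)** *The set $IF$ of trees which have a branch is not Borel* ([7], 27.1).

**(II)** *Let $X$ be a standard Borel space, and let $\varphi$ be a multifunction from $X$ to $R^n$ with non-empty closed values and Borel graph. Let $h$ be a real Borel function on this graph, bounded from above and upper semi-continuous in the second variable. Then $h^*(x):=\sup_{a\in\varphi(x)}h(x,a)$ is Borel. For each $\delta>0$ there is a Borel selection $f$ of $\varphi$ with $h(x,f(x))\ge h^*(x)-\delta$ for all $x$* ([9], Theorem 2.1).

In particular, every multifunction as in (II) has a Borel selection.

## 2. Coding lemma

In this section a tree is coded by a real number, in such a way that products of four fixed matrices can read the code.

Let the *letters* $0,1,2,3$ act on triples $(c,k,u)\in R^3$ by

$$\tau_0(c,k,u)=(2c,k,u),\qquad \tau_1(c,k,u)=(2c+1,k,u),$$

$$\tau_2(c,k,u)=(c,k+1,4u),\qquad \tau_3(c,k,u)=(c,k+1,4u-4).$$

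Put

$$\Phi(c,k,u):=(1,c,k,c^2,ck,k^2,u,u^2)\in R^8 .$$

Each of the four substitutions preserves the linear span of these eight monomials. Hence there are unique $8\times8$ matrices $P_i$ with $\Phi\circ\tau_i=P_i\Phi$. They leave the first coordinate unchanged. The linear form $g(p):=p_1-p_4+2p_5-p_6-p_8$ satisfies

$$g(\Phi(c,k,u))=1-(c-k)^2-u^2. \tag{2.1}$$

We say that a tree $T$ *rejects* $c\in\mathbb N$ if the binary expansion of $c$ has the form

$$1\,0^{n_1}1\,0^{n_2}1\dots0^{n_j}1,\qquad j\ge3,\quad n_1,\dots,n_j\in\mathbb N,$$

and $T$ contains no sequence $(\sigma_1,\dots,\sigma_{j-2})$ with $\sigma_l\le n_{l+2}$ for all $l$. Let $\chi_T(c)=0$ if $T$ rejects $c$, and $\chi_T(c)=1$ otherwise. Put

$$x_T:=\sum_{c\in\mathbb N}\chi_T(c)4^{-c}.$$

Each $\chi_T(c)$ is decided by the membership in $T$ of finitely many sequences, so $T\mapsto x_T$ is continuous.

Given a finite word, apply its letters successively to $(1,0,x_T)$, and let $(c,k,u)$ be the result. We call $c$ the *code* of the word, and the number (2.1) its *demand*. The binary expansion of the code consists of the digit $1$ followed by the letters $0$ and $1$ of the word, in their order.

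LEMMA 2.1. (i) *The demand of a word is at most $1$. If it is positive, then $T$ rejects the code of the word.*

(ii) *If a word consists of letters $0,1$ and $T$ rejects its code, then it can be continued by letters $2,3$ to a word with demand at least $8/9$.*

Proof. Put $\xi_k:=\sum_{j\ge0}\chi_T(k+j)4^{-j}$. Then $\xi_0=x_T$ and $\xi_{k+1}=4\xi_k-4\chi_T(k)$. Moreover, $\xi_k\in[0,1/3]$ if $\chi_T(k)=0$, and $\xi_k\in[1,4/3]$ if $\chi_T(k)=1$.

The first assertion of (i) is clear from (2.1). By induction on the length of the word, $c$ and $k$ are non-negative integers and $u-\xi_k$ is a multiple of $4$. A positive demand forces $c=k$ and $|u|<1$. This excludes $\xi_k\in[1,4/3]$, so $\chi_T(c)=0$.

For (ii), append the letters $2+\chi_T(0),\dots,2+\chi_T(c-1)$. The resulting triple is $(c,c,\xi_c)$, and $\xi_c\in[0,1/3]$. ∎

Making a quadratic test linear by passing to monomials is a familiar device in the theory of matrix products and probabilistic automata (cf. [4]). The replacement of a branch by a sequence which dominates it, justified by König's lemma, is classical.

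## 3. Linear-quadratic model

We work in the model $(S,A,\varphi,q,r,\beta)$ of [9]. The states form a standard Borel space $S$, and the actions form a closed set $A\subset R^n$. The sets $\varphi(s)\subset A$ of feasible actions are non-empty and closed, and $\varphi$ has a Borel graph. The law of motion $q$ is a Borel transition probability, the reward $r$ is a real Borel function bounded from above, and $0<\beta<1$. Except in Section 6 we take $\varphi(s)=A$.

*Policies* are Borel measurable. They may be randomized and may depend on the history. Time starts at $0$, and

$$v_\pi(s):=E^\pi_s\sum_{t\ge0}\beta^tr(s_t,a_t),\qquad v(s):=\sup_\pi v_\pi(s).$$

Each $v_\pi$ is a Borel function with values in $[-\infty,\infty)$. A policy is *ε-optimal* if $v_\pi\ge v-\varepsilon$ everywhere, and *optimal* if $v_\pi=v$. The stationary policy given by a Borel selection $f$ of $\varphi$ is denoted by $f^{(\infty)}$.

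Theorem 5.1 of [9] provides stationary ε-optimal policies for all $\varepsilon>0$ under two conditions:

**A1.** The function $a\mapsto\int h(s')q(ds'|s,a)$ is continuous on $\varphi(s)$ for each state $s$ and each bounded Borel function $h$.

**A2.** The function $r$ is bounded, and $r(s,\cdot)$ is upper semi-continuous for each $s$.

By a *linear-quadratic problem* with the set of actions $A$ we mean a model in which $S=R^d$ and

$$s'=Fs+Ba+w,\qquad r(s,a)=-|Us+Va+z|^2. \tag{3.1}$$

Here $U,V$ are fixed matrices and $z$ is a fixed vector. The triple $(F,B,w)$ is random, has square-integrable entries, and is drawn independently from the same distribution at every step. Such a reward satisfies all of A2 except the lower bound.

## 4. Non-existence of ε-optimal policies

The main case of the following theorem is $A=R_+^2$, with $\alpha$ the identity.

THEOREM 4.1. *Let $0<\beta<1$ and let $A\subset R^n$ be closed. Suppose that an affine map $\alpha=(\alpha_1,\alpha_2)\colon R^n\to R^2$ and a number $\kappa\ge0$ satisfy*

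$$R_+^2\subset\alpha(A)\subset R\times[-\kappa,\infty). \tag{4.1}$$

*Then there is a linear-quadratic problem on $R^{11}$, with the set of actions $A$ and the discount factor $\beta$, such that:*

(i) *$F$ takes four values with equal probabilities, $B$ is non-random, $w$ is bounded and independent of $F$, and* A1 *holds;*

(ii) *$v$ is not Borel measurable;*

(iii) *for every policy $\pi$ there is a state $s$ with $v(s)=0$ and $v_\pi(s)=-\infty$.*

Proof. Put $\lambda:=4/\sqrt\beta$, and write the states as $s=(p,y,m,b)$ with $p\in R^8$ and $y,m,b\in R$. At each step a letter $i$ is drawn uniformly. Independently, a number $\omega\in[0,1]$ is drawn with a density $\rho$ which is continuous on $R$. The next state is given by

$$p'=\lambda P_ip,\qquad b'=\alpha_1(a)+\omega,\qquad
(y',m')=\begin{cases}\lambda\,(y,\;m/2), & i=0,\\ \lambda\,(y+m,\;b), & i=1,\\ \lambda\,(y,\;m), & i=2,3.\end{cases} \tag{4.2}$$

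The reward is

$$r(s,a):=-\big(g(p)-y+\alpha_2(a)\big)^2. \tag{4.3}$$

One may think of $b$ as a free order, of $m$ as a perishable shipment in transit, and of $y$ as the stock which has to cover the demand $g(p)$. The second control disposes of a surplus.

This problem has the form (3.1). The action affects the next state only by translating the density $\rho$. Translation is continuous in $L^1(R)$, so $q(\cdot|s,a)$ is continuous in $a$ in total variation. This proves (i).

For a tree $T$ let $s_T:=(\Phi(1,0,x_T),0,0,0)$. We shall prove that

$$v(s_T)=0\ \text{ for } T\in IF,\qquad v(s_T)=-\infty\ \text{ for } T\notin IF. \tag{4.4}$$

Start from $s_T$, and let $i_t,\omega_t$ govern the passage from time $t$ to time $t+1$. At time $t$ we have $g(p)=\lambda^tD_t$, where $D_t$ is the demand of the word $i_0\dots i_{t-1}$. Put $\bar y_t:=\lambda^{-t}y_t$, and define $\bar m_t,\bar b_t$ likewise. Then

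$$-r(s_t,a_t)=\big(\lambda^t(D_t-\bar y_t)+\alpha_2(a_t)\big)^2. \tag{4.5}$$

Let $t_1<t_2<\dots$ be the times $t$ with $i_t=1$. Let $n_1$ be the number of letters $0$ before $t_1$, and for $l\ge2$ let $n_l$ be the number of letters $0$ between $t_{l-1}$ and $t_l$. The letter $0$ halves $\bar m$. The letter $1$ adds $\bar m$ to $\bar y$ and replaces $\bar m$ by $\bar b$. The other letters change neither $\bar y$ nor $\bar m$. Since $y_0=m_0=0$, it follows that

$$\bar y_t=\sum_{l\ge2,\ t_l<t}2^{-n_l}\,\bar b_{t_{l-1}}. \tag{4.6}$$

*Suppose that $T$ has a branch $(\sigma_1,\sigma_2,\dots)$.* By (4.1) and (II), the restriction of $\alpha$ to $A$ has a Borel right inverse over $R_+^2$. Hence there is a policy for which

$$\alpha_1(a_t)=\lambda^{t+1}2^{\sigma_1+\dots+\sigma_{t+1}},\qquad \alpha_2(a_t)=\max\{y-g(p),0\},$$

where $(p,y,m,b)$ is the current state. Under this policy all $\bar b_t$ are non-negative, and $\bar b_t\ge2^{\sigma_l}$ whenever $t\ge l\ge1$.

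We claim that $D_t\le\bar y_t$ for all $t$. If $D_t\le0$, this follows from (4.6). If $D_t>0$, then $T$ rejects the code of the current word by Lemma 2.1(i). All initial segments of the branch lie in $T$, so there is $l\ge1$ with $t_{l+2}<t$ and $n_{l+2}<\sigma_l$. As $t_{l+1}\ge l$, we get

$$\bar y_t\ge2^{-n_{l+2}}\,\bar b_{t_{l+1}}\ge2^{\sigma_l-n_{l+2}}\ge1\ge D_t.$$

The claim shows that (4.5) vanishes at all times. Thus $v(s_T)=0$.

*Suppose that $T$ has no branch,* and let $\pi$ be any policy. Its actions can be realized as Borel functions of the history and of auxiliary independent uniform variables ([6], Lemma 3.22). Fix the values of these variables and of all $\omega_t$. The letters remain independent and uniform, and $s_t,a_t$ are now functions of $i_0,\dots,i_{t-1}$. The conditional expectation of the total discounted cost is

$$\Gamma:=\sum_{t\ge0}\beta^t4^{-t}\sum_{i_0,\dots,i_{t-1}}\big(-r(s_t,a_t)\big). \tag{4.7}$$

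By Tonelli's theorem it is enough to show that $\Gamma=\infty$.

We construct an infinite word $0^{n_1}1\,0^{n_2}1\dots$ recursively. Take $n_1=0$. Once $n_1,\dots,n_{l-1}$ are chosen, the number $\bar b_{t_{l-1}}$ is determined. Choose $n_l$ so large that

$$2^{-n_l}\,|\bar b_{t_{l-1}}|\le2^{-l-1}.$$

Along this word the sum (4.6) never exceeds $1/4$.

The sequences $(\sigma_1,\dots,\sigma_j)\in T$ with $\sigma_l\le n_{l+2}$ for all $l$ form a finitely branching tree without a branch. By König's lemma this tree is finite. Therefore, for all large $j$, the tree $T$ rejects the code of $0^{n_1}1\dots0^{n_j}1$. Continue such a word as in Lemma 2.1(ii). The added letters do not change the sum (4.6). We obtain words of arbitrarily large length $t$ for which

$$D_t\ge\frac89,\qquad \sum_{l\ge2,\ t_l<t}2^{-n_l}\,\bar b_{t_{l-1}}\le\frac14. \tag{4.8}$$

For these words $D_t-\bar y_t>1/2$. Keeping a single term of (4.7), we get

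$$\Gamma\ge\beta^t4^{-t}(\lambda^t/2-\kappa)^2$$

for arbitrarily large $t$. Since $\beta\lambda^2=16$, this gives $\Gamma=\infty$, and (4.4) is proved.

The map $T\mapsto s_T$ is continuous, so (ii) follows from (4.4) and (I). For any policy $\pi$, the set $\{T: v_\pi(s_T)>-\infty\}$ is a Borel subset of $IF$. By (I) it omits some $T\in IF$, and the state $s_T$ satisfies (iii). ∎

The value $-\infty$ can be avoided if we add a third control and restrict the system to an invariant cone.

THEOREM 4.2. *For every $0<\beta<1$ there is a model of the form (3.1), with $A=R_+^3$ and with a closed convex cone $S\subset R^{11}$ as the set of states, such that:*

(i) A1 *holds, and $-(1+16/\beta)|s|^2\le v(s)\le0$ for all $s\in S$;*

(ii) *$v$ is not Borel measurable, and there is no ε-optimal policy for any $\varepsilon<\infty$.*

Proof. Take (4.2) and (4.3), with $\alpha_1,\alpha_2,\alpha_3$ the coordinates of the action. Add $\alpha_3(a)$ to $y'$, and subtract $\alpha_3(a)^2$ from the reward. Let $\Sigma$ be the closed convex cone generated by $\Phi(R^3)$, and put $S:=\Sigma\times R_+^3$. Since $P_i\Sigma\subset\Sigma$, the system never leaves $S$.

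To retain A1 we also add to $y'$ an independent variable $\omega'$ with the density $\rho$. The action then only translates the density $\rho\otimes\rho$ in the coordinates $(y,b)$, so A1 holds as before.

On $\Sigma$ we have $p_1\ge0$ and $g(p)\le p_1$. Start from $(p,y,m,b)\in S$. Use $\alpha_3=\lambda p_1$ at time $0$ and $\alpha_3=0$ afterwards. At all times use $\alpha_1=0$, and let $\alpha_2$ dispose of the surplus as in the preceding proof. The cost at time $0$ is at most $(1+\lambda^2)p_1^2$. At each time $t\ge1$ the stock is at least $\lambda^tp_1$, which covers the demand, so the cost is $0$. This proves (i).

Now start from $\theta s_T$, where $\theta\ge8$, and normalize $y_t,m_t,b_t$ by $\theta\lambda^t$. If $T\in IF$, use the policy of the preceding proof, with $\alpha_1$ multiplied by $\theta$ and $\alpha_3=0$. The noise $\omega'$ only increases the stock, so $v(\theta s_T)=0$.

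Let $T\notin IF$. Fix a policy, its auxiliary variables and all $\omega_t,\omega'_t$, and define $\Gamma$ by (4.7). Suppose that $\Gamma\le\theta^2/4$. Then along every word

$$\alpha_3(a_t)\le\sqrt\Gamma\,(4/\beta)^{t/2}\le(\theta/2)(\lambda/2)^t.$$

The right-hand side of (4.6) acquires the additional term

$$\sum_{j<t}\frac{\alpha_3(a_j)+\omega'_j}{\theta\lambda^{j+1}}\le\frac1\lambda+\frac1{\theta(\lambda-1)}\le\frac14+\frac1{24}.$$

The construction of the words satisfying (4.8) is unchanged, and for them $D_t-\bar y_t>1/3$. Hence $\Gamma\ge4^t\theta^2/9$ for arbitrarily large $t$, a contradiction. So $\Gamma>\theta^2/4$ in all cases, and $v(\theta s_T)\le-\theta^2/4$.

By (I), $v$ is not Borel. If $\pi$ were ε-optimal, then for $\theta\ge8$ with $\theta^2/4>\varepsilon$ the Borel set $\{T:v_\pi(\theta s_T)\ge-\varepsilon\}$ would equal $IF$, again contrary to (I). ∎

Blackwell [3] gave a problem without Borel ε-optimal policies by writing into the reward a Borel set with a non-Borel projection. There the failure occurs in one step. Under A1 and upper semi-continuity this cannot happen, by (II), and the failure above is due to the infinite horizon. It is related to the failure of value iteration in negative dynamic programming, studied by Strauch [12] and by Maitra and Sudderth [8].

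With arbitrary Borel data it is easy to make the controller search for a branch of a tree. It is also well known that infinite computations with unbounded choice define complete analytic sets; see Apt and Plotkin [1], and Skrzypczak [11] for a related coding with a monotone counter. Discrete choices do not survive convexity, because a convex controller can average them. In our construction all discrete choices are made by the noise, and the controller only supplies bounds.

On the positive side, Feinberg and Kasyanov [5] obtain stationary optimal policies under A1 when the cost is inf-compact in the action. Theorem 4.1 shows that convexity cannot replace inf-compactness, even for ε-optimality. It also shows that the measurability of $v$, which is a hypothesis of Theorems 4.1 and 4.2 in [9], can fail for linear-quadratic data. Universally measurable ε-optimal policies do exist in our examples ([2], Proposition 9.19).

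## 5. Existence of optimal policies

Throughout this section $A=K+C$, where $K\subset R^n$ is non-empty and compact and $C$ is a closed convex cone. This class contains all compact sets and all convex polyhedra.

THEOREM 5.1. *If $C$ is a linear subspace or a half-line, then in every linear-quadratic problem with the set of actions $A$ the function $v$ is upper semi-continuous and there is a stationary optimal policy.*

Proof. Put $J_0:=0$ and, for $s\in R^d$ and $a\in R^n$,

$$H_j(s,a):=|Us+Va+z|^2+\beta EJ_j(Fs+Ba+w),\qquad J_{j+1}(s):=\inf_{a\in A}H_j(s,a).$$

By Minkowski's inequality and induction, $\sqrt{J_j}$ and $\sqrt{H_j}$ are finite and Lipschitz continuous. Both sequences increase. Their limits $J$ and $H$ are lower semi-continuous, and by monotone convergence

$$H(s,a)=-r(s,a)+\beta EJ(Fs+Ba+w).$$

Under any policy the expected discounted cost of the first $j$ steps is at least $J_j$. Hence $v\le-J$. We shall find a closed set $A'\subset A$ which suffices for all the minimizations, and on which one of the functions $H_j(s,\cdot)$ tends to infinity.

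Let $L$ be the linear span of $C$. Put $Q_0:=0$ and, for $l\in L$,

$$\tilde Q_j(s,l):=|Us+Vl|^2+\beta EQ_j(Fs+Bl),\qquad Q_{j+1}(s):=\min_{l\in L}\tilde Q_j(s,l).$$

These are non-negative quadratic forms, so the minima are attained. They increase with $j$. Every non-negative quadratic form satisfies $Q(x+x')\ge Q(x)/2-Q(x')$. By induction, there are therefore finite constants $\gamma_j$ such that, for all $s\in R^d$, $a_0\in K$ and $l\in C$,

$$H_j(s,a_0+l)\ge2^{-j-1}\tilde Q_j(s,l)-\gamma_j,\qquad J_{j+1}(s)\ge2^{-j-1}Q_{j+1}(s)-\gamma_j. \tag{5.1}$$

The kernels of the forms $Q_j$ are decreasing subspaces. Choose $j_0$ such that $Q_{j_0}$ and $Q_{j_0+1}$ have the same kernel $N$. Then for every $\eta\in N$ there is $l\in L$ with

$$U\eta+Vl=0,\qquad F\eta+Bl\in N\ \text{ almost surely}. \tag{5.2}$$

Let $L_0$ be the kernel of $\tilde Q_{j_0}(0,\cdot)$, that is,

$$L_0=\{l\in L:\ Vl=0,\ Bl\in N\text{ almost surely}\}.$$

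Put $A':=K+(C\cap L_0^\perp)$. The form $\tilde Q_{j_0}(0,\cdot)$ is positive definite on $L\cap L_0^\perp$. So (5.1) gives, for each $s$,

$$H_{j_0}(s,a)\to\infty\quad\text{as } |a|\to\infty,\ a\in A'. \tag{5.3}$$

We claim that

$$J_{j+1}(s)=\inf_{a\in A'}H_j(s,a)\quad\text{for all } j \text{ and } s. \tag{5.4}$$

If $L_0=\{0\}$, then $A'=A$ and there is nothing to prove. Otherwise, by the assumption on $C$, either $C=L$, or $C$ is a half-line and $L_0=L$. In both cases the vector $l$ in (5.2) can be chosen so that $A+l=A$. In the first case every $l\in L$ has this property. In the second, $Vl=0$ and $Bl\in N$ almost surely for every $l\in L$, so (5.2) also holds with $l=0$.

It follows by induction that each $J_j$ is invariant under translations by $N$. Indeed, if $J_j$ is invariant and $\eta\in N$, then (5.2) gives $H_j(s+\eta,a+l)=H_j(s,a)$, and we take the infimum over $a\in A$. Consequently, $H_j(s,\cdot)$ is invariant under translations by $L_0$. In both cases the orthogonal projection onto $L_0^\perp$ maps $C$ into itself. This proves (5.4).

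Let $J(s)<\infty$. By (5.3) and (5.4), the sets

$$\{a\in A':H_j(s,a)\le J(s)\},\qquad j\ge j_0,$$

are non-empty, compact and decreasing. Their intersection $\{a\in A':H(s,a)\le J(s)\}$ is therefore non-empty and compact. It defines a multifunction with a Borel graph on the Borel set $\{J<\infty\}$. Take a Borel selection $f$ by (II), and extend it to $S$ by a constant action.

Then $H(s,f(s))\le J(s)$ for all $s$. Iterating this inequality and using $J\ge0$, we get $v_{f^{(\infty)}}\ge-J$. Hence $v_{f^{(\infty)}}=v=-J$. ∎

THEOREM 5.2. *Fix $0<\beta<1$, and let $A=K+C$ be as above. The following statements about linear-quadratic problems with the set of actions $A$ are equivalent:*

(a) *$C$ is a linear subspace or a half-line;*

(b) *every problem has a stationary optimal policy;*

(c) *every problem satisfying* A1 *has an ε-optimal policy for some $\varepsilon<\infty$;*

(d) *every problem satisfying* A1 *has a Borel optimal reward.*

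Proof. By Theorem 5.1, (a) implies (b) and (d). Clearly (b) implies (c). Suppose that (a) fails. By Theorem 4.1, both (c) and (d) will fail once we verify (4.1).

The span $L$ of $C$ has dimension at least $2$, and $C\ne L$. The unit sphere of $L$ is connected, so it contains a point $e_1\in C$ which lies on the boundary of $C$ in $L$. Take a non-zero linear form $\ell_2$ on $L$ with $\ell_2\ge\ell_2(e_1)$ on $C$. Evaluating it at $0$ and at $2e_1$, we find $\ell_2(e_1)=0$. As $C$ spans $L$, there is $e_2\in C$ with $\ell_2(e_2)=1$.

Extend $\ell_2$ to $R^n$. The vectors $e_1,e_2$ are linearly independent, so there is a linear form $\ell_1$ with $\ell_1(e_1)=1$ and $\ell_1(e_2)=0$. Fix $a_0\in K$ and put $\alpha_i(a):=\ell_i(a-a_0)$. Then $\alpha$ maps the subset $a_0+R_+e_1+R_+e_2$ of $A$ onto $R_+^2$. Moreover, $\alpha_2$ is bounded from below on $A$, because $K$ is compact and $\ell_2\ge0$ on $C$. ∎

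In particular, among the orthants $R^n_+$ only the half-line always admits optimal policies, so the number of controls in our main example is the smallest possible. For $A=R^n$ optimal policies always exist, whereas for $n\ge2$ a single linear inequality on the action can destroy even ε-optimality.

The last step in the proof of Theorem 5.1 is the usual compactness argument of Schäl [10] and of Bertsekas and Shreve ([2], Proposition 9.17). The reduction to $A'$ is needed because the cost may be degenerate in the action. We do not know whether Theorem 4.1 remains true with a non-random matrix $F$.

## 6. Appendix

In the Appendix of [9], condition A1 is derived from the existence of densities, continuous in the action, with respect to one σ-finite measure. The law (4.2) has such densities with respect to a measure which depends on the state, namely Lebesgue measure on at most four parallel lines. The following routine consequence of (II) shows that this dependence cannot be removed.

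PROPOSITION 6.1. *In the general model of Section 3, assume* A1, *and let $r$ be bounded from above and upper semi-continuous in the action. If all $q(\cdot|s,a)$ are absolutely continuous with respect to one σ-finite measure $\mu$, then $v$ is Borel and there is a stationary ε-optimal policy for every $\varepsilon>0$.*

Proof. For a Borel function $h\colon S\to[-\infty,\infty)$ bounded from above, put

$$W_h(s,a):=r(s,a)+\beta\int h(s')\,q(ds'|s,a).$$

This is the decreasing limit of the functions $W_{\max(h,-j)}$. So it is Borel and, by A1, upper semi-continuous in $a$. Applying (II) to $\exp W_h$, we see that $\sup_{a\in\varphi(s)}W_h(s,a)$ is Borel in $s$.

The function $v$ is universally measurable and satisfies the optimality equation ([12]; see (3.1) in [9]). Choose a Borel function $h$, bounded from above, which equals $v$ $\mu$-almost everywhere. Then $v(s)=\sup_{a\in\varphi(s)}W_h(s,a)$, so $v$ is Borel.

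On the Borel set $\{v>-\infty\}$ apply (II) to $\max(W_v-v,-1)$, with $\delta=\min\{\varepsilon(1-\beta),1/2\}$. Outside this set use any Borel selection of $\varphi$. The resulting selection $f$ satisfies $W_v(s,f(s))\ge v(s)-\varepsilon(1-\beta)$ for all $s$. Iterating as in [9], Theorem 4.2, we obtain

$$v(s)\le E_s^{f^{(\infty)}}\sum_{t<j}\beta^tr(s_t,a_t)+\beta^jM+\varepsilon,$$

where $M$ is a finite upper bound of $v$. Letting $j\to\infty$ shows that $f^{(\infty)}$ is ε-optimal. ∎

The first paragraph of this proof does not use $\mu$. In the examples of Section 4 the optimality operator therefore preserves non-positive Borel functions. It follows that the transfinite value iteration of Maitra and Sudderth [8] does not reach $v$ at any countable ordinal.

## References

[1] K. R. Apt and G. D. Plotkin, *Countable nondeterminism and random assignment*, J. Assoc. Comput. Mach. 33 (1986), p. 724-767.

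[2] D. P. Bertsekas and S. E. Shreve, *Stochastic optimal control: the discrete time case*, Academic Press, New York 1978.

[3] D. Blackwell, *Discounted dynamic programming*, Ann. Math. Statist. 36 (1965), p. 226-235.

[4] V. D. Blondel and V. Canterini, *Undecidable problems for probabilistic automata of fixed dimension*, Theory Comput. Syst. 36 (2003), p. 231-245.

[5] E. A. Feinberg and P. O. Kasyanov, *MDPs with setwise continuous transition probabilities*, Oper. Res. Lett. 49 (2021), p. 734-740.

[6] O. Kallenberg, *Foundations of modern probability*, 2nd ed., Springer, New York 2002.

[7] A. S. Kechris, *Classical descriptive set theory*, Springer, New York 1995.

[8] A. Maitra and W. Sudderth, *The optimal reward operator in negative dynamic programming*, Math. Oper. Res. 17 (1992), p. 921-931.

[9] A. Nowak, *Discounted dynamic programming on Euclidean spaces*, Zastosowania Matematyki 16 (1979), no. 3.

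[10] M. Schäl, *Conditions for optimality in dynamic programming and for the limit of n-stage optimal policies to be optimal*, Z. Wahrscheinlichkeitstheorie verw. Geb. 32 (1975), p. 179-196.

[11] M. Skrzypczak, *Büchi VASS recognise ω-languages that are $\Sigma^1_1$-complete*, arXiv:1708.09658.

[12] R. E. Strauch, *Negative dynamic programming*, Ann. Math. Statist. 37 (1966), p. 871-890.
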